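# What Steiner-tree type algorithms can recover when links are missing

Claude

*Autonomous unpublished manuscript*

## Abstract

A connected community is hidden in a network and must be reconstructed from noisy signals on the nodes. We ask what happens when the node positions are known but a fraction of the links is missing. We study Kleinberg's small world, where nodes at distance $d$ are linked with probability proportional to $d^{-r}$. The answer changes at the navigable exponent $r=2$. For $r\le 2$, losing any constant fraction of the long-range links raises the required Gaussian signal from a constant to order $\sqrt{\log n}$. For $r>2$, positions can substitute for the links, and we determine the price for all $2<r<4$. If the output may be $\alpha$ times as large as the community, the optimal miss rate is $\Theta((\log\alpha)^{-\Delta})$ for bounded signals and $\Theta((\log\alpha)^{1-\Delta})$ for Gaussian signals of large constant strength, where $\Delta=1/\log_2(4/r)$. Both rates are attained by polynomial-time algorithms that look at no long-range link.

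# 1 Introduction

Suppose that an unknown connected set of $k$ nodes in an $n$-node network emits elevated signals. Chiang, Lam, Liu and Poor (2013) studied how many members a detector can find if it may list $\alpha k$ nodes. They showed that without the network little can be done about members whose signals are ambiguous. They also analyzed Steiner-tree type algorithms on fully known homogeneous networks, including the small world of Kleinberg (2000).

Real network data fall between these two cases. We may know where people live and most of their contacts, but not every distant acquaintance. The community is then connected in a graph that we see only in part. *How much of the benefit of connectivity survives?*

**Our contribution.** We hide each long-range edge of the small world with probability $\eta$. Put $\Delta=1/\log_2(4/r)$ for $2<r<4$ and $\Delta=1$ for $r\le2$. For $\alpha$ between a large constant and a small power of $n$, the minimax fraction of missed members is as follows.

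| Signals | $\eta=0$, $r<4$ | fixed $\eta>0$, $r\le2$ | fixed $\eta>0$, $2<r<4$ |
|---|---|---|---|
| Bounded | $\le e^{-c(\log\alpha)^\Delta}+o(1)$ | $\Omega(1)$ | $\Theta((\log\alpha)^{-\Delta})$ |
| Gaussian, large fixed mean $\mu$ | $\le e^{-c(\log\alpha)^\Delta}+o(1)$ | $1-o(1)$ | $\Theta((\log\alpha)^{1-\Delta})$ |

The last column is our main result. It shows that observing 99% of the long-range edges gives the same rate, up to a constant factor, as observing none, while observing all of them is exponentially better. For $r\le2$ we also let $\eta$ vanish and locate the Gaussian threshold at $\mu^2\asymp1+\eta\log n$.

The main tool is an inequality that bounds the total logarithmic length of every forest inside every $k$-node subtree of the network (Proposition 4.2).

**Related work.** Detection and estimation of anomalous connected sets in a known graph are studied by Arias-Castro et al. (2008, 2011) and Chitra et al. (2021), among others. Cadena et al. (2018) consider the optimization of graph scan statistics with uncertain data. Menche et al. (2015) study how disease modules fragment in an incomplete interactome. We know of no earlier minimax rates for the problem with missing links.

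The exponent $\Delta$ comes from long-range percolation, where points at distance $R$ are about $(\log R)^\Delta$ hops apart (Biskup, 2004; Biskup and Lin, 2019). We use a tail bound stated by Biskup and Lin, whose method goes back to Trapman (2010). Our counting of trees follows work on greedy lattice animals (Cox et al., 1993) and on connected sets in these graphs (Chiang et al., 2013; Bäumler, 2023). Charging a support for its description length is an idea from structured sparsity (Huang et al., 2011). Hegde et al. (2015) apply the Goemans–Williamson algorithm in that setting.

**Organization.** Section 2 gives the model and Section 3 treats $r\le2$. Sections 4 and 5 treat $r>2$ for the two kinds of signals. The remaining proofs are in the appendices.

# 2 Model

**The network.** Let $V=\{1,\dots,N\}^2$ and $n=N^2$, and let $d$ be the $\ell_1$ lattice distance. The graph $G$ contains every pair at distance 1; for these pairs put $p_{uv}=1$. Every other pair is a *long-range edge* independently with probability
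$$p_{uv}=q^{-1}d(u,v)^{-r},\qquad\text{where } q\ge1\text{ and } q=\Theta\Big(\sum_{j\le N}j^{1-r}\Big).$$
Here $r>0$ is fixed, and expected degrees are bounded. The case $r=2$, $q=\Theta(\log n)$ is the model of Chiang et al.

**The community.** Fix $0<a<1$ and let $k=\lfloor n^a\rfloor$. A *rule* looks at $G$ and chooses, possibly at random, a connected set $S$ of $k$ nodes. Let $T_S$ be a spanning tree of $G[S]$, determined by $(G,S)$. Afterwards each long-range edge is *hidden* independently with probability $\eta$. The other edges form the observed graph $G^\circ$.

**The signals.** Given the above, the signals are independent. We use both models of Chiang et al.

- *Bounded:* the signal is uniform on $[1-\gamma,2-\gamma]$ in $S$ and uniform on $[0,1]$ elsewhere, for a fixed $\gamma\in(0,1)$. A node is *erased* if its signal lies in $(1-\gamma,1)$ and *confirmed* if its signal exceeds 1.
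- *Gaussian:* the signal is $N(\mu,1)$ in $S$ and $N(0,1)$ elsewhere.

**Definition 2.1** (Miss rate). *A detector with overhead $\alpha$ sees the positions, the parameters, $G^\circ$ and the signals, and outputs a set $\hat S$ with $|\hat S|\le\alpha k$. The minimax miss rate is*
$$\delta(\alpha)=\inf_{\text{detectors}}\ \sup_{\text{rules}}\ \frac{\mathrm E|S\setminus\hat S|}{k}.$$

Throughout, $n$ is sufficiently large and $\kappa=\min(a,1-a)/10$. The positive constants $c,C,\alpha_0,\mu_0$ depend on the fixed parameters, but not on $n$, $\alpha$ or $\mu$. The values of $c$ and $C$ may change between occurrences. Outputs that are too long are truncated. We write $B(W,\ell)$ for the set of nodes within $\ell$ hops of $W$ in $G$, and "whp" for "with probability $1-o(1)$".

The fully observed case is our baseline. It is proved in Appendix F.

**Proposition 2.2.** *Let $r<4$, $\eta=0$ and $\alpha_0\le\alpha\le n^\kappa$. For bounded signals, and for Gaussian signals with $\mu\ge\mu_0$, we have $\delta(\alpha)\le\exp(-c(\log\alpha)^\Delta)+o(1)$.*

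# 3 Missing links when $r\le2$

When $r\le2$, a constant fraction of the edges have length polynomial in $n$. Locating the far end of such an edge takes order $\log n$ bits. If the edge is hidden, those bits must come from the signals.

**Theorem 3.1.** *Let $r\le2$ and fix $\eta\in(0,1]$. For bounded signals, $\delta(n^\kappa)=\Omega(1)$.*

**Theorem 3.2.** *Let $r\le2$. Consider Gaussian signals, and allow $\mu\ge1$ and $\eta\in(0,1]$ to depend on $n$.*

1. *If $\mu^2=o(\eta\log n)$, then $\delta(n^\kappa)\to1$.*
2. *If $\mu^2=\omega(1+\eta\log n)$, then $\delta(1)\to0$, and a polynomial-time detector achieves this.*

For fixed $\eta$, this threshold has the same order as the threshold $\mu^2=2\log(n/k)$ for a set with no structure (Abraham et al., 2024). Both theorems are proved in Appendix E.

# 4 Signals with bounded support

**Theorem 4.1.** *Let $2<r<4$ and fix $\eta\in(0,1]$. For bounded signals and $\alpha_0\le\alpha\le n^\kappa$,*
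$$\delta(\alpha)=\Theta\big((\log\alpha)^{-\Delta}\big).$$
*The upper bound is attained in polynomial time without using any long-range edge.*

Only about an $R^{2-r}$ fraction of all edges are longer than $R$, so one might expect polynomial decay in $\alpha$. However, a connected set can travel from one such edge to the next in about $(\log R)^\Delta$ hops. The next proposition shows that it cannot collect them faster.

For any two distinct nodes, put $w(u,v)=1+\lfloor\log d(u,v)\rfloor$. For a set $F$ of pairs, let $w(F)$ be its total weight and $|F|$ the number of pairs.

**Proposition 4.2** (Forest inequality). *Let $2<r<4$. With probability at least $1-1/n$, the following holds for all $1\le m\le k$. If $F$ is a forest with at most $m$ components that is contained in a $k$-node subtree of $G$, then*
$$w(F)\le C\big(|F|+m(k/m)^{1/\Delta}\big).\tag{1}$$

The proof is in Appendix B. Taking $F=T_S$ gives $w(T_S)\le Ck$. If $F$ consists of the $m\ge1$ edges of $T_S$ with weight at least $t$, then (1) gives $mt\le2Cm(k/m)^{1/\Delta}$. Hence
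$$\#\{e\in T_S:w(e)\ge t\}\le Ck\,t^{-\Delta}\qquad(t\ge1).\tag{2}$$

*Proof of the upper bound in Theorem 4.1.* Let $R=\lfloor\sqrt\alpha/3\rfloor$. Output all nodes within lattice distance $R$ of a confirmed node. There are at most $(2R+1)^2k\le\alpha k$ of them.

Let $j=\lfloor\sqrt R\rfloor$, and delete from $T_S$ the edges longer than $j$. By (2), this leaves $O(k(\log\alpha)^{-\Delta})$ components. A node in a component of size $s$ lies in a connected part of that component with $\min(s,j)$ nodes, all within lattice distance $j^2\le R$ of it. The node is missed only if all of these are erased.

The component therefore contributes at most $s\gamma^s+s\gamma^j\le C+s\gamma^j$ expected misses. Summing gives $O(k(\log\alpha)^{-\Delta})$. The event on which (1) fails adds at most $k/n$. □

The lower bound is proved in Appendix D.

# 5 Signals with unbounded support

Gaussian signals confirm no node. Moreover, a hidden edge of length $R$ can now conceal a whole path of about $(\log R)/\mu^2$ members. This changes the exponent by one.

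**Theorem 5.1.** *Let $2<r<4$ and fix $\eta\in(0,1]$. For Gaussian signals, $\alpha_0\le\alpha\le n^\kappa$ and $\mu_0\le\mu\le\sqrt{\log\alpha}$,*
$$\delta(\alpha)=\Theta\big(\mu^{-2}(\log\alpha)^{1-\Delta}\big).$$
*The upper bound is attained in polynomial time without using any long-range edge.*

## 5.1 The algorithm

Call a node *marked* if its signal exceeds $\mu/2$, and let $A$ be the set of marked nodes. We work in the complete graph on $V$ with costs $\varphi(u,v)\in[1,\infty]$. The cost of a pair may depend on its positions and on whether that pair is in $G^\circ$. We require a constant $K$ such that
$$\sum_{v\ne u}\mathrm E\,e^{-K\varphi(u,v)}\le\frac1{32}\qquad\text{for all }u.\tag{3}$$
This holds for $\varphi=w$. It also holds if observed edges cost 1 and all other pairs cost at least $\log n$.

**Algorithm Grow$(\varphi,\theta)$.** For each possible root, start with the one-node tree $T$ and repeat the following.

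- *Step 1.* Contract $T$ to a root of prize 0. Give prize 1 to every other marked node and prize 0 to the rest. Use edge costs $\theta\varphi$.
- *Step 2.* Run the Goemans–Williamson prize-collecting algorithm (Appendix A.1).
- *Step 3.* If the returned tree has prize greater than half its cost, add it to $T$. Otherwise stop.

Among the $n$ resulting trees, return one with the most marked nodes.

Every successful round adds a node, so the running time is polynomial. In set operations we identify a tree with its node set.

**Lemma 5.2.** *Let $\mu\ge4$ and $\theta\ge32K/\mu^2$, and let $T$ be the output of Grow. For every set $J$ of pairs such that $T\cup J$ is connected,*
$$|(A\cap V(J))\setminus T|\le\theta\varphi(J).\tag{4}$$
*Outside an event of probability $O(1/n)$, the following also hold.*

1. *$\theta\varphi(T)\le5k$ and $|(A\cap T)\setminus S|\le 40Kk/(\theta\mu^2)+\log n$.*
2. *If $\theta\varphi(T_S)\le k/4$, then $T$ has at least $k/2$ nodes and meets $S$.*

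The proof is in Appendix C.

## 5.2 Analysis

*Proof of the upper bound in Theorem 5.1.* Run Grow with $\varphi=w$ and $\theta=32K/\mu^2$. Output all nodes within lattice distance $\alpha^{1/3}$ of $T$.

We may ignore events of probability $O(1/n)$. Since $w(T_S)\le Ck$, Lemma 5.2 shows that $T$ meets $S$ when $\mu_0$ is large. Also, $T$ has at most $1+5k/\theta=O(k\log\alpha)$ nodes, so the output has size at most $\alpha k$.

Put $t=\frac14\log\alpha$ and $\ell=\lceil t^\Delta\rceil$. By Lemma A.2, we can cut $T_S$ into at most $1+k/\ell$ subtrees of diameter at most $2\ell$. Then cut every edge of weight greater than $t$. Call the resulting pieces *blocks*. By (2), there are $m=O(kt^{-\Delta})$ blocks. Each has lattice diameter at most $2\ell e^t\le\alpha^{1/3}$. Thus every missed node lies in the union $U$ of the blocks disjoint from $T$.

We now attach $U$ to $T$ cheaply. Root $T_S$ at a node of $T\cap S$, and let $F$ consist of the parent edges of the nodes in $U$. Then $|F|=|U|$, and $F$ has at most $m$ components. The top node of each component lies outside $U$, so its block meets $T$. It can therefore be joined to $T$ at cost at most $1+\log\alpha$. Applying (4) and then (1) gives
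$$|A\cap U|\le\theta\big(w(F)+m(1+\log\alpha)\big)\le C\theta\big(|U|+kt^{1-\Delta}\big).\tag{5}$$

The blocks do not depend on the signals. For any fixed union $U'$ of blocks we have $\mathrm E\,e^{|U'\setminus A|}\le e^{|U'|/2}$, since $\mu\ge4$. Apply Markov's inequality to each of the $2^m$ unions. With probability at least $1-1/n$, we obtain
$$|A\cap U|\ge|U|/2-m-\log n.$$
Choose $\mu_0$ so that $C\theta\le1/4$ in (5). Then
$$|U|=O\big(\mu^{-2}kt^{1-\Delta}+kt^{-\Delta}\big).$$
The first term absorbs the second because $\mu^2\le4t$. □

The lower bound is proved in Appendix D.

**Corollary 5.3.** *Fix $r>0$ and $\eta\in(0,1]$. Take bounded signals, or Gaussian signals with a sufficiently large fixed mean. Then $\lim_{\alpha\to\infty}\limsup_{n\to\infty}\delta(\alpha)=0$ if and only if $r>2$.*

*Proof.* Only $r\ge4$ remains. In that case $G$ can be coupled as a subgraph of the model with $r=3$ and $q=1$. It inherits (1), which is the only property of $G$ used in the two upper bounds. □

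# 6 Conclusion

Positions can replace missing links exactly when $r>2$. For $2<r<4$ and fixed signal strength, a small miss rate $\delta$ costs overhead $\exp(\Theta(\delta^{-1/\Delta}))$ with bounded signals and $\exp(\Theta(\delta^{-1/(\Delta-1)}))$ with Gaussian signals of mean at least $\mu_0$. We have not determined the leading constants, the smallest admissible $\mu_0$, or the optimal rates for $r\ge4$.

# A Tools we used

## A.1 Standard results

*Prize-collecting Steiner tree* (Goemans and Williamson, 1995; see Archer et al., 2011, for this form). Given a root, nonnegative edge costs and nonnegative node prizes $\pi$, a polynomial-time algorithm finds a tree $T$ through the root such that
$$\operatorname{cost}(T)+2\pi(V\setminus T)\le2\big(\operatorname{cost}(T^*)+\pi(V\setminus T^*)\big)$$
for every tree $T^*$ through the root. Equivalently,
$$\pi(T)-\tfrac12\operatorname{cost}(T)\ge\pi(T^*)-\operatorname{cost}(T^*).\tag{6}$$

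*BK inequality* (van den Berg and Kesten, 1985). In a finite graph with independent edges, the probability that given increasing events have pairwise edge-disjoint witnesses is at most the product of their probabilities.

*Entropy inequality.* For probability measures $P,P_0$ and bounded $f$, we have $\mathrm E_Pf\le \mathrm{KL}(P\|P_0)+\log\mathrm E_{P_0}e^f$.

## A.2 Distances in the small world

**Lemma A.1.**

1. *If $r<4$, then $\mathrm E|B(u,\ell)|\le\exp(C\ell^{1/\Delta})$ for all $u$ and $\ell\ge1$.*
2. *If $2<r<4$ and $Q\subseteq V$ is a square of side $R\ge2$, then any two given nodes of $Q$ have expected distance at most $C(\log R)^\Delta$ in $G[Q]$.*

*Proof.* For $r\le2$, part 1 follows by counting paths, since expected degrees are bounded. For $2<r<4$, consider $\mathbb Z^2$ with its nearest-neighbor edges and independent further edges of probability $1-\exp(-2d(u,v)^{-r})$. This graph stochastically contains $G$. Theorem 2.5 of Biskup and Lin (2019) states that in this graph
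$$\Pr[\operatorname{dist}(u,v)\le\ell]\le C e^{C\ell^{1/\Delta}}d(u,v)^{-r}.$$
Summing over $v$ proves part 1.

Part 2 is a version in expectation of their upper bound, and we use the binary recursion of Biskup (2004). Let $f(R)$ be the largest such expected distance over squares of side at most $R$, so $f(R)\le 2R$. Put $\lambda=r/4$ and $R'=\lceil R^\lambda\log R\rceil$, and let $R$ be large.

Two nodes of a square lie either in a common subsquare of side at most $2R'$, or in disjoint subsquares of side $R'$. In the second case, the probability that no edge joins the subsquares is at most $\exp(-R'^4q^{-1}(2R)^{-r})\le1/(2R)$. The edges between the subsquares are independent of those inside them. Hence
$$f(R)+2\le2\big(f(2R')+2\big).$$

Let $g(R)=\log R-\sqrt{\log R}$. Since $\sqrt\lambda>\lambda$, we have $g(2R')\le\lambda g(R)$ for large $R$. As $\lambda^\Delta=1/2$, the ratio $(f+2)/g^\Delta$ is no larger at $R$ than at $2R'<R$. By induction it is bounded for $R\ge3$. □

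## A.3 Cutting a tree

**Lemma A.2.** *For every integer $\ell\ge1$, the nodes of a tree can be partitioned into subtrees of diameter at most $2\ell$, all but at most one of which have more than $\ell$ nodes.*

*Proof.* Root the tree. While its height is at least $\ell$, remove the subtree rooted at the $\ell$-th ancestor of a deepest node. □

# B Proof of Proposition 4.2

We allow any $r<4$ in the first part, for use in Appendix F. Let $\sigma=\max(0,(r-2)/2)$. Then $\sum_vp_{uv}e^{\sigma w(u,v)}\le C$ for every $u$.

A *skeleton* is a tree on a subset of $V$ whose edges are arbitrary pairs, each labeled *solid* or *dashed*. It *occurs at scale $\ell$* if $G$ contains its solid edges and, for each dashed edge, a path of at most $\ell$ hops between its ends, with all these edges and paths pairwise edge-disjoint. Define
$$Z(f,g,\ell)=\sum\exp\big(\sigma\cdot w(\text{solid edges})\big),$$
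where the sum is over skeletons with $f$ solid and $g$ dashed edges that occur at scale $\ell$.

There are at most $8^{f+g}$ rooted plane trees with $f+g$ edges labeled solid or dashed. For each one, apply the BK inequality and sum over the positions of its nodes, starting from the leaves. A solid edge contributes a factor of at most $C$. By Lemma A.1, a dashed edge contributes at most $\exp(C\ell^{1/\Delta})$. The root contributes $n$. Thus
$$\mathrm EZ(f,g,\ell)\le n\exp(Cf+Cg\ell^{1/\Delta}).$$
By Markov's inequality and a union bound, with probability at least $1-1/n$,
$$Z(f,g,\ell)\le n^5\exp(Cf+Cg\ell^{1/\Delta})\quad\text{for all }0\le f,g<n,\ 1\le\ell\le n.\tag{7}$$

Now let $2<r<4$, assume (7), and let $F$ be a nonempty forest as in the proposition. Inside the given $k$-node tree, take the smallest subtree $T'$ containing $F$. If we contract each component of $F$, every leaf of the resulting tree is a contracted node. So that tree has at most $m$ nodes of degree at least 3. It follows that the edges of $T'$ outside $F$ form at most $2m$ paths whose interior nodes lie outside $F$ and have degree 2 in $T'$.

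Let $\ell=\lceil k/m\rceil$. Split these paths into at most $2m+k/\ell\le3m$ subpaths of at most $\ell$ edges. Replace each subpath by a dashed edge, and make $F$ solid. The resulting skeleton occurs at scale $\ell$, so (7) gives
$$\sigma w(F)\le5\log n+C|F|+Cm(k/m)^{1/\Delta}.$$
Finally, $\sigma>0$ and $m(k/m)^{1/\Delta}\ge k^{1/\Delta}\ge\log n$. This proves (1). □

# C Proof of Lemma 5.2

When a run stops, the left side of (6) is at most 0. After contracting $T$, take $T^*$ to be a spanning tree of $J$. This proves (4) for every run. Adding up the successful rounds also gives
$$\theta\varphi(T)/2\le|A\cap T|.\tag{8}$$

We next bound the marks outside $S$. Given $G$, $G^\circ$ and $S$, nodes outside $S$ are marked independently with probability at most $e^{-\mu^2/8}$. So a fixed tree $T'$ with $j$ edges satisfies
$$\mathrm E\big[\exp\big(\mu^2|(A\cap T')\setminus S|/8\big)\,\big|\,G,G^\circ,S\big]\le2^{j+1}.$$
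Costs of different pairs are independent. Summing over rooted plane trees and using (3), we get
$$\mathrm E\sum_{T'}\exp\big(\mu^2|(A\cap T')\setminus S|/8-K\varphi(T')\big)\le\sum_{j\ge0}n\,4^j\,2^{j+1}\,32^{-j}\le3n,$$
where $T'$ ranges over all trees in the complete graph. With probability at least $1-3/n$ the sum is at most $n^2$. Since $\mu\ge4$, this implies
$$|(A\cap T)\setminus S|\le8K\varphi(T)/\mu^2+\log n\le\theta\varphi(T)/4+\log n.\tag{9}$$

Combining (8) and (9) gives $\theta\varphi(T)\le4(|T\cap S|+\log n)\le5k$. Substituting into (9) proves part 1 and also gives
$$|A\cap T|\le2|T\cap S|+2\log n.\tag{10}$$

By a Chernoff bound, $|A\cap S|\ge3k/4$ with probability $1-O(1/n)$. Suppose $\theta\varphi(T_S)\le k/4$. By (4) with $J=T_S$, a run rooted in $S$ collects at least $k/2$ marked nodes. The returned tree has at least as many, so it meets $S$ by (10). □

# D Proof of the lower bounds in Theorems 4.1 and 5.1

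We construct a community consisting of a backbone and many short paths attached to it by long edges. The detector will be unable to locate the paths whose edges are hidden, even if it is told the backbone.

Let $t=\log\alpha$, $R=\lceil\alpha^2\rceil$ and $m=\lfloor c_0kt^{-\Delta}\rfloor$, for a small constant $c_0$. Let $s=1$ for bounded signals and $s=\lfloor t/\mu^2\rfloor$ for Gaussian signals. Then $1\le s\le t$. By the choice of $\kappa$, and for $\alpha_0$ large, we have $R^2=o(k)$ and $k\le mR^2=o(n)$.

**Step 1: tiles and red edges.** Cut the grid into $R\times R$ tiles, discarding incomplete ones. Choose $2m$ distinct tiles $Q_i,Q_i'$ so that $Q_i'$ shares a side with $Q_i$ and $\bigcup_iQ_i$ is connected in the lattice. A comb-shaped arrangement does this.

In the interior of $Q_i'$, fix $M=\lfloor R^2/(2s)\rfloor$ disjoint lattice paths of $s$ nodes. Let $Y_i$ be the set of their first nodes, and put $\zeta=1/(R^2M)$.

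Independently color each edge $uv$ of $G$ in $Q_i\times Y_i$ red with probability $\zeta(1-p_{uv})/p_{uv}$. This number is at most 1, because $\zeta=O(tR^{-4})$, $p_{uv}\ge q^{-1}(3R)^{-r}$ and $r<4$. Each such pair is now exactly $\zeta$ times as likely to be red as to be absent. Hence, given the non-red edges, the remaining pairs in $Q_i\times Y_i$ are red independently with the same probability $\zeta/(1+\zeta)$.

Call $i$ *active* if both of the following hold.

- Every node of $Q_i$ has at most $M/2$ non-red edges to $Y_i$.
- There is exactly one red edge in $Q_i\times Y_i$. We denote it by $u_iy_i$.

The first condition fails with probability at most $R^2C^j/j!\le1/2$, where $j=\lceil M/2\rceil$. When it holds, the number $h$ of remaining pairs lies in $[1/(2\zeta),1/\zeta]$. The second condition then has probability $h\zeta(1+\zeta)^{-h}\ge1/(2e)$. So $i$ is active with probability at least $1/(4e)$.

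**Step 2: the rule.** In each $Q_i$, use shortest paths of $G[Q_i]$ to join one corner to the other three, and to $u_i$ if $i$ is active. The union $W$ of these paths is connected, since adjacent tiles have adjacent corners.

The sizes $|W\cap Q_i|$ are independent and at most $R^2$. Each has mean $O(t^\Delta)$ by Lemma A.1, because the choice of $u_i$ is independent of $G[Q_i]$. Choose $c_0$ so that $\mathrm E|W|\le k/4$ and $ms\le k/2$. Chebyshev's inequality gives $\Pr[|W|>k/2]\le4R^2/k=o(1)$.

If $|W|>k/2$, let $S$ be any fixed lattice-connected set of size $k$. Otherwise, take $W$ together with the path $P_i$ starting at $y_i$ for each active $i$. Bring the size up to $k$ by repeatedly adding lattice neighbors to $W$ inside $\bigcup_iQ_i$, in a fixed order. This padding depends only on $W$ and the number of active indices.

**Step 3: what the detector knows.** Let $I$ be the set of active indices whose red edge is hidden. Then
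$$\mathrm E\big[|I|\,\mathbf 1\{|W|\le k/2\}\big]\ge\eta m/(4e)-o(m).\tag{11}$$

Condition on the detector's random choices, on $I$, and on the nodes $u_i$ for $i\in I$. Condition also on every edge, with its color and hidden status, except the red edges $u_iy_i$ with $i\in I$. This fixes $G^\circ$ and $W$. Suppose $|W|\le k/2$. Then all of $S$ is fixed except the paths $P_i$ with $i\in I$. By Step 1, their first nodes $y_i$ are independent, and each is uniform on at least $M/2$ candidates.

Fix $i\in I$. Let $\Pr_y$ be the conditional law of the signals given also $y_i=y$. Let $\Pr_0$ be the same law with all signals in $Q_i'$ drawn from the non-member distribution. It does not depend on $y$.

For bounded signals, the two laws have total variation distance $1-\gamma$. For Gaussian signals, their likelihood ratio has second moment $e^{s\mu^2}\le\alpha$ under $\Pr_0$. Cauchy–Schwarz then gives $\Pr_y[E]\le(\alpha\Pr_0[E])^{1/2}\le\frac14+\alpha\Pr_0[E]$ for every event $E$. In both cases
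$$\Pr\nolimits_y[E]\le1-b+\alpha\Pr\nolimits_0[E],\tag{12}$$
with $b=\gamma$ or $b=3/4$ respectively.

**Step 4: counting misses.** Let $\hat S_i=\hat S\cap Q_i'$ if this set has at most $R$ nodes, and let $\hat S_i=\emptyset$ otherwise. The second case occurs for at most $\alpha k/R\le k/\alpha$ indices.

Apply (12) to the events $\{v\in\hat S_i\}$, sum over the nodes $v$ of the path starting at $y$, and average over $y$. The candidate paths are disjoint and $M\ge R^2/(4s)$. So the conditional expectation of $|P_i\cap\hat S_i|$ is at most
$$(1-b)s+\frac{2\alpha R}{M}\le\Big(1-b+\frac8\alpha\Big)s\le\Big(1-\frac b2\Big)s.$$
Together with (11), this gives
$$\mathrm E|S\setminus\hat S|\ge\frac{bs}{2}\Big(\frac{\eta}{4e}-o(1)\Big)m-\frac{sk}{\alpha}=\Omega(skt^{-\Delta})$$
for $\alpha\ge\alpha_0$. In the Gaussian case $s\ge t/(2\mu^2)$, so both lower bounds follow. □

# E Proofs of Theorems 3.1 and 3.2

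Constants in this appendix do not depend on $\eta$. Call a pair *far* if its distance is at least $D=n^{(1-\kappa)/2}$. Every node has at least $j$ nodes at distance $j$, for each $j\le N/2$. Since $r\le2$ and $D^2\ge kn^{9\kappa}$, we have
$$\sum_{v:\,uv\text{ far}}p_{uv}\ge c\ \text{ for all }u,\qquad p_{uv}\le\frac{C}{D^2}\le\frac{C}{kn^{9\kappa}}\ \text{ for far }uv.\tag{13}$$
Given $G^\circ$, the pairs outside it are hidden edges independently, each with probability $\eta p_{uv}/(1-p_{uv}+\eta p_{uv})\le p_{uv}$.

## E.1 Proof of Theorem 3.1

Fix lattice-connected sets $W_1\subset\dots\subset W_k$ with $|W_j|=j$. Let $h=\lfloor c_0k\rfloor$, and let $\Gamma$ be the set of nodes outside $W_k$ with a far edge to $W_h$. For small $c_0<1/2$, the size $|\Gamma|$ is a sum of independent indicators with mean at most $k/4$. So $|\Gamma|\le k/2$ whp. In that case put $S=W_{k-|\Gamma|}\cup\Gamma$, and otherwise put $S=W_k$.

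The set $Z$ of erased nodes contains each node independently with probability $\gamma$, independently of the graph. Let $\Gamma^*\subseteq\Gamma\cap Z$ consist of the nodes of $Z\setminus W_k$ with a hidden far edge to $W_h$. By (13), a node outside $W_k$ has $o(1)$ hidden far edges to $W_h$ in expectation, and these expectations sum to at least $c\eta k$. Hence $\mathrm E|\Gamma^*|\ge c\gamma\eta k$.

Condition on $G^\circ$, $Z$, $\Gamma\setminus Z$ and the detector's random choices. Condition also on the relative position of each signal within whichever of $[0,1-\gamma]$, $(1-\gamma,1)$ and $[1,2-\gamma]$ contains it. These positions are independent of everything else. When $|\Gamma|\le k/2$, the signals are now determined by $|\Gamma|$. Thus $\hat S$ is one of at most $k$ fixed sets, each of size at most $kn^\kappa$.

The hidden far edges between $W_h$ and $Z\setminus W_k$ are still independent, with probabilities at most $p_{uv}$. By (13), the number ending in any one of these sets has mean $O(kn^{-8\kappa})$. By a Chernoff bound, it exceeds $kn^{-\kappa}$ with probability at most $2^{-kn^{-\kappa}}$. A union bound gives $\mathrm E|\Gamma^*\cap\hat S|=o(k)$. Therefore $\delta(n^\kappa)\ge c\gamma\eta-o(1)$. □

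## E.2 Proof of Theorem 3.2, part 1

**The rule.** Let $\Lambda=\lceil\log^2n\rceil$. Partition each row into *lanes* of between $2\Lambda$ and $4\Lambda$ consecutive nodes. We build a path $v_1,\dots,v_k$ from a fixed node.

At $v_j$, examine the far pairs joining $v_j$ to lanes not yet entered. If any is an edge, follow a uniformly chosen one. Otherwise take one step along the current lane, toward the end that is farther from the point of entry. If that step would leave the lane, the construction fails and $S$ is a fixed lattice-connected set. If it never fails, $S$ is the path.

No pair is examined twice, and the entered lanes contain at most $4\Lambda k$ nodes. By (13), each step therefore follows a far edge with conditional probability at least some $c_1>0$. Failure has probability at most $k(1-c_1)^\Lambda=o(1)$. Call a step *secret* if it follows a hidden edge. Each step is secret with conditional probability at least $c_1\eta$.

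**Reduction to secret steps.** Put $\varepsilon=(\mu^2/(\eta\log n))^{1/2}\to0$ and
$$\tau=\lceil1/(\varepsilon\eta)\rceil\le2\varepsilon\mu^{-2}\log n=o(\log n).$$
Call $v_j$ *recent* if one of the last $\tau$ steps leading to it is secret. The expected number of path nodes that are not recent is at most $\tau+ke^{-c_1/\varepsilon}=o(k)$.

If a breadth-first layer in $G$ has at most $z$ nodes, where $z\ge\log n$, a Chernoff bound shows that the next has more than $Cz$ nodes with probability at most $n^{-3}$. So whp every ball of radius $\tau$ has at most $C^\tau\log n\le n^\kappa$ nodes.

Let $\hat S^+$ be the $\tau$-hop neighborhood of $\hat S$ in $G^\circ$, replaced by $\emptyset$ if it has more than $kn^{2\kappa}$ nodes. This replacement has probability $o(1)$. Let $Y$ count the secret steps that land in $\hat S^+$. Suppose there is no replacement. If a recent node is in $\hat S$, then the last secret step leading to it landed in $\hat S^+$. Each secret step accounts for at most $\tau$ such nodes. Therefore
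$$\mathrm E|S\cap\hat S|\le\tau\,\mathrm EY+o(k).\tag{14}$$

**Bounding $Y$.** Let $P$ be the true joint law. Let $P_0$ be the same law with the signals replaced by independent $N(0,1)$ variables. Then $\mathrm{KL}(P\|P_0)=k\mu^2/2$.

Under $P_0$, condition on $G^\circ$, the signals and the detector's random choices. This fixes $\hat S^+$. Reveal the hidden edges as the path examines them. By (13), each step increases $Y$ with conditional probability at most $Cn^{-7\kappa}\le n^{-\kappa}$. Hence $\mathrm E_{P_0}n^{\kappa Y}\le2^k$. The entropy inequality gives
$$\kappa\log n\cdot\mathrm E_PY\le k(\mu^2/2+\log2).$$
Since $\mu\ge1$, we get $\tau\,\mathrm EY=O(\varepsilon k)$. Now (14) completes the proof. □

## E.3 Proof of Theorem 3.2, part 2

Let $\varphi$ be 1 on observed edges and $\lceil\log n\rceil$ on all other pairs. Put $\lambda=1+\eta\log n$, $\varepsilon=(\lambda/\mu^2)^{1/2}\to0$ and $\theta=\varepsilon/\lambda$. Then $\theta\mu^2=1/\varepsilon\to\infty$, so Lemma 5.2 applies.

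Edges are hidden after $T_S$ is chosen, so $\mathrm E\,\theta\varphi(T_S)\le\varepsilon k$. Thus whp $\theta\varphi(T_S)\le\sqrt\varepsilon\,k$, and the output $T$ of Grow meets $S$. By (4) with $J=T_S$ and part 1 of the lemma, whp
$$|(A\cap S)\setminus T|\le\sqrt\varepsilon\,k,\qquad|(A\cap T)\setminus S|\le40K\varepsilon k+\log n.$$
Also $\mathrm E|S\setminus A|\le ke^{-\mu^2/8}=o(k)$. So whp $A\cap T$ differs from $S$ in $o(k)$ nodes. Output this set, truncated to $k$ nodes. □

# F Proof of Proposition 2.2

We first show that (7) implies
$$|B(W,\ell)|\le|W|\exp(C\ell^{1/\Delta})\tag{15}$$
for every connected set $W$ of $j\ge\log n$ nodes and every $1\le\ell\le n$.

Take any $j$ nodes of $B(W,\ell)$. Make a spanning tree of $W$ solid, and join the chosen nodes to $W$ along a breadth-first forest. Outside $W$, keep only the chosen nodes and the branching nodes, and replace the connecting paths by dashed edges. This gives a skeleton that occurs at scale $\ell$, contains the chosen nodes, and has $j-1$ solid and at most $2j$ dashed edges. Each such skeleton has at most $2^{3j}$ subsets of nodes. Therefore
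$$\Big(\frac{|B(W,\ell)|}{j}\Big)^j\le\binom{|B(W,\ell)|}{j}\le2^{3j}(2j+1)\,n^5\exp(Cj\ell^{1/\Delta}),$$
which gives (15). Now let $\ell=\lfloor c(\log\alpha)^\Delta\rfloor$ for a small $c$.

*Bounded signals.* Output the nodes within $\ell$ hops of a confirmed node. By (15) with $W=S$, there are at most $\alpha k$. Every member has at least $\ell$ members within $\ell$ hops, so it is missed with probability at most $\gamma^\ell$.

*Gaussian signals.* Run Grow with $\theta=1/16$, cost 1 on the edges of $G$, and infinite cost elsewhere. For large $\mu_0$, Lemma 5.2 shows that whp $T$ is a subtree of $G$ that meets $S$ and has between $k/2$ and $81k$ nodes. Output $B(T,2\ell)$, which has at most $\alpha k$ nodes by (15).

Partition $T_S$ by Lemma A.2, and let $U$ be the union of the pieces disjoint from $T$. It contains every missed node and consists of at most $1+|U|/\ell$ pieces. As in Section 5.2, attach $U$ to $T$ using its parent edges and at most $2\ell$ further edges per piece. By (4),
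$$|A\cap U|\le\frac{3|U|+2\ell}{16}\le\frac{|U|}4+\ell.$$

Let $X$ be the total size of the pieces in which fewer than half the nodes are marked. A Chernoff bound gives $\mathrm EX\le\ell+ke^{-c\ell}$. Since $|A\cap U|\ge(|U|-X)/2$, we obtain $|U|\le2X+4\ell$. The miss rate is therefore at most $2e^{-c\ell}+o(1)$, which proves the proposition. □
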